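# The Sum Power Cost of Privacy from Channel Noise in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private over-the-air federated learning often leaves privacy entirely to the receiver noise, because artificial noise wastes power in linear transceivers. This paper determines the cost of that choice when arbitrary coding, feedback and local computation are allowed. We consider $N$ devices with $D$ samples each, $I$ aggregation rounds, and a sample-level privacy budget $1/D\le\epsilon=O(1/\log^2(ND))$. For strongly convex losses of fixed dimension and condition number, we characterize the minimax optimality gap up to logarithmic factors. The characterization holds for all channel gains, once the power and the number of rounds exceed polylogarithmic levels. With equal gains, approaching the accuracy of a trusted curator takes a total signal-to-noise ratio of $\tilde\Theta(1+\min\{D\epsilon,N/I\}^2)$ per device. In particular, no code improves on uncoded aligned aggregation by more than logarithmic factors when $I\le N/(D\epsilon)$. If the devices may add artificial noise, a ratio of $O(\log^3(ND))$ suffices. The lower bound rests on a band-limited approximation of Gaussian channels with feedback.

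**Index Terms.** Federated learning, differential privacy, over-the-air computation, sum power, and minimax lower bounds.

## I. Introduction

In federated learning (FL), a base station (BS) trains a model on data that stay on edge devices. Over a wireless multiple access channel, the devices can transmit together and let the channel add their updates [2]. The receiver noise then has two effects. It distorts the aggregate, and it conceals individual samples from the BS in the sense of differential privacy (DP) [3].

Seif et al. [4] supplemented this protection with artificial noise, while Koda et al. [5] obtained it by lowering the transmit power. Liu and Simeone [6] optimized over both options and found that the best amount of artificial noise is zero. The same conclusion appears in [7] for a single-antenna BS, and in [8] for a multi-antenna BS under another threat model. Yan et al. [1] considered federated averaging (FedAvg) with privacy from channel noise and a sum power budget shared by all devices and rounds. They bounded its optimality gap, and minimized the bound over the scheduled devices, the alignment coefficient and the number of rounds. All of these results concern linear transmitters.

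Lower bounds for general codes are available for estimation [9] and optimization [10], [11] without privacy. The latter two works show that digital schemes outperform analog ones at high signal-to-noise ratio (SNR). Limits of encoders that are assumed continuous are studied in [12], and the randomness needed by a centralized private mechanism is studied in [13], [14]. To our knowledge, it was not known whether coding can improve the power dependence in [1] when the channel is the only source of privacy, or whether artificial noise remains useless beyond linear schemes.

This paper answers both questions in the high-privacy regime. The contributions are the following.

- We prove a lower bound for every protocol in which the devices have no private randomness. It allows nonlinear and discontinuous encoders, public randomness, full feedback, adaptive scheduling and unlimited local training.
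- We construct a protocol that matches this bound up to logarithmic factors for every profile of channel gains. Compared with aligned aggregation, the best code multiplies the power cost of the $k$-th weakest device by $\min\{1,k/(ID\epsilon)\}^2$.
- We show that artificial noise lowers the required SNR from polynomial to polylogarithmic. The optimality of zero artificial noise thus fails beyond linear schemes, even with a single antenna.

The constructions borrow propose-test-release [15], randomly shifted grids [13], [14], pooled testing [16], and noise that cancels in a sum [17]. One step of the lower bound uses Maurey's rounding argument [18], in the way Barron and Luo [19] apply it to $\ell_1$ penalties.

### A. Organization

Section II defines the model. Section III gives the privacy analysis and the lower bound. Section IV presents the matching protocols and compares them with [1]. Section V concludes, and the appendices contain the longer proofs.

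## II. System Model and Preliminaries

There are $N\ge2$ devices, and device $k$ holds a dataset $\mathcal D_k$ of $D$ samples. A *task* consists of a closed convex set $\mathcal M\subseteq\mathbb R^d$ and a loss $l$. The BS seeks the minimizer $\boldsymbol m^*$ over $\mathcal M$ of

$$L(\boldsymbol m)=\frac1{ND}\sum_{k=1}^N\sum_{u\in\mathcal D_k}l(\boldsymbol m;u).$$

We write $\ell=\ln(ND)$. The notation $\tilde\Theta$ hides powers of $\ell$.

### A. Over-the-Air Learning Protocols

Each of the $I$ rounds has $d$ real channel uses, so there are $n=Id$ uses in total. After phase correction the gains are $0<h_1\le\dots\le h_N$, and the BS receives

$$y_t=\sum_{k=1}^Nh_kx_{k,t}+r_t,\qquad t=1,\dots,n,$$

where the $r_t\sim\mathcal N(0,\sigma^2)$ are independent. All parties know the task, the gains and a public random variable $U$. The BS outputs a model $\hat{\boldsymbol m}(U,\boldsymbol y)\in\mathcal M$.

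**Definition 1.** In a *channel-noise (CN) protocol*, $x_{k,t}$ is any measurable function of $(\mathcal D_k,U,y_1,\dots,y_{t-1})$. In an *artificial-noise (AN) protocol*, it may also depend on randomness known only to device $k$.

The scheme of [1] is a CN protocol for every scheduling policy and every number of local steps. Secret mini-batch sampling counts as private randomness.

### B. Sum Power Constraint

For every collection of datasets we require $\mathbb E\sum_{k,t}x_{k,t}^2\le P^{tot}$. We impose no peak constraint, so the lower bound also holds when one is present. Define

$$\Gamma=\frac{P^{tot}}{\sigma^2\sum_kh_k^{-2}}.$$

This is the received SNR of each device, summed over the whole training, when all devices are aligned.

### C. Differential Privacy

As in [1], two inputs are adjacent if they differ in one sample of one device. We apply the budget to the entire training rather than to each round.

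**Definition 2.** A protocol is $(\epsilon,\xi)$-DP if the laws $\mathbb P,\mathbb P'$ of $(U,\boldsymbol y)$ under any two adjacent inputs satisfy

$$\mathbb P[\mathcal Q]\le e^\epsilon\,\mathbb P'[\mathcal Q]+\xi\quad\text{for all events }\mathcal Q.\tag{1}$$

Iterating (1) shows that inputs differing in at most $1/\epsilon$ samples satisfy

$$\mathbb P[\mathcal Q]\le e\,(\mathbb P'[\mathcal Q]+\xi/\epsilon).\tag{2}$$

## III. Privacy Analysis and Lower Bound on the Optimality Gap

The following assumptions are in force throughout.

**Assumption 1.** For every sample $u$ and every $\boldsymbol m\in\mathcal M$, we have $\|\nabla l(\boldsymbol m;u)\|\le\varpi$.

**Assumption 2.** Each $l(\cdot;u)$ is $\zeta$-smooth and $\varrho$-strongly convex on $\mathcal M$. We put $\kappa=\zeta/\varrho$.

**Assumption 3.** The privacy budget satisfies $\xi=(ND)^{-3}$ and $1/D\le\epsilon\le10^{-4}\ell^{-2}$.

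Assumption 3 implies $ND\ge10^6$. Let

$$\mathcal E_{\rm CN}=\sup_{\rm task}\ \inf_{\rm protocol}\ \sup_{\rm data}\ \mathbb E[L(\hat{\boldsymbol m})-L(\boldsymbol m^*)],$$

where the infimum is over CN protocols that meet the power and privacy budgets. Define $\mathcal E_{\rm AN}$ in the same way. Our results are stated in terms of

$$\mathcal E_0=\frac{\varpi^2}{\varrho N^2D^2\epsilon^2},\qquad \Psi=\frac{\sigma^2}{P^{tot}}\sum_{k=1}^N\frac{\min\{D\epsilon,\,k/I\}^2}{h_k^2}.\tag{3}$$

Call a map $\boldsymbol f(U,\boldsymbol y)\in\mathbb R^n$ *causal* if its $t$-th entry depends only on $U,y_1,\dots,y_{t-1}$. After division by $\sigma$, a CN protocol on a fixed input has the form $\boldsymbol y=\boldsymbol f(U,\boldsymbol y)+\boldsymbol z$. Here $\boldsymbol f$ is causal and $\boldsymbol z$ has the standard Gaussian density $\varphi$. Given $U$, the density of $\boldsymbol y$ is $\varphi(\boldsymbol y-\boldsymbol f(U,\boldsymbol y))$. In particular, every causal map satisfies

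$$\int\varphi(\boldsymbol y-\boldsymbol f(U,\boldsymbol y))\,d\boldsymbol y=1.\tag{4}$$

### A. Privacy Analysis

A bound on sensitivity is the usual sufficient condition for privacy. For a lower bound we also need it to be necessary, including under feedback.

**Lemma 1.** *Let causal maps $\boldsymbol f,\boldsymbol f'$ generate the laws $\mathbb P,\mathbb P'$, and put $V=\|\boldsymbol f(U,\boldsymbol y)-\boldsymbol f'(U,\boldsymbol y)\|^2$.*

*(a) If (1) holds in both directions, then $\mathbb P[V>36\epsilon^2\ell]\le37(ND)^{-2}$.*

*(b) If $\mathbb P[V>\epsilon^2/(16\ell)]\le\xi/2$, then (1) holds.*

*Proof:* See Appendix A. ∎

Part (a) restricts an encoder only near the data that the device actually holds. The encoder may still jump at datasets that the BS has already ruled out. The protocol of Section IV-B exploits this freedom, and the lower bound must account for it.

### B. Lower Bound

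#### 1) Band-limited approximation

Without feedback, one can remove the high frequencies of the noise at a small cost in total variation. With feedback, the directions to be removed depend on the output itself. The next lemma shows that the removal remains cheap, whatever the number of channel uses.

**Lemma 2.** *Fix $U$. Let $\boldsymbol f,\boldsymbol b_1,\dots,\boldsymbol b_M$ be causal with $\|\boldsymbol b_a(\boldsymbol y)\|\le1$ for all $a$ and $\boldsymbol y$, and let $R\ge\sqrt{2\ln(2M+1)}$. Define*

$$\chi_{\boldsymbol y}(\boldsymbol\lambda)=\exp\Big(-\frac1{100M}\sum_{a=1}^M\cosh\frac{\langle\boldsymbol b_a(\boldsymbol y),\boldsymbol\lambda\rangle}{R}\Big),$$

$$g_{\boldsymbol y}(\boldsymbol z)=\frac1{(2\pi)^n}\int e^{\mathrm i\langle\boldsymbol\lambda,\boldsymbol z\rangle-\|\boldsymbol\lambda\|^2/2}\chi_{\boldsymbol y}(\boldsymbol\lambda)\,d\boldsymbol\lambda.$$

*Then*

$$\int\big|\varphi(\boldsymbol y-\boldsymbol f(\boldsymbol y))-g_{\boldsymbol y}(\boldsymbol y-\boldsymbol f(\boldsymbol y))\big|\,d\boldsymbol y\le0.04.$$

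*Proof:* See Appendix B. ∎

#### 2) The counting problem

Let $K\le N$ devices hold independent uniform counts $s_k\in\{0,\dots,Q\}$, where $Q\le D$. The BS estimates $S=\sum_ks_k$ from $U$ and

$$\boldsymbol y=\sum_{k=1}^K\boldsymbol f_k(s_k)+\boldsymbol z.$$

Each $\boldsymbol f_k(j)$ is a causal map whose argument $(U,\boldsymbol y)$ is suppressed. Suppose that (1) holds whenever one count changes by one, and that

$$\mathbb E\sum_k\|\boldsymbol f_k(s_k)\|^2\le K\theta^2,\qquad 1\le\theta\le\epsilon Q\le\frac{10^{-4}K}{n\ell^3}.\tag{5}$$

Call device $k$ *regular* at $(U,\boldsymbol y)$ if both of the following hold:

- (R1) $\|\boldsymbol f_k(j)-\boldsymbol f_k(j-1)\|\le6\epsilon\sqrt\ell$ for all $1\le j\le Q$;
- (R2) $\|\boldsymbol f_k(j)\|\le40\theta$ for at least half of the values $0\le j\le Q$.

Let $\mathcal G$ be the set of $(U,\boldsymbol y)$ at which $\|\boldsymbol y\|\le15K\theta$ and at least $K/2$ devices are regular.

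**Lemma 3.** *Under (5), $\Pr[\mathcal G]\ge0.95$.*

*Proof:* See Appendix C. ∎

**Lemma 4.** *Under (5), every estimator satisfies*

$$\mathbb E(\hat S-S)^2\ge\frac{Q^2}{2400^2\,\theta^2\ell^3}.$$

*Proof:* See Appendix D. ∎

Uncoded transmission has mean squared error $Q^2/\theta^2$, so it is nearly optimal under (5). The intuition is as follows. To resolve $S$ more finely with the same energy, a code must wrap around, as a modulo map does. Privacy stretches each wrap over about $1/\epsilon$ counts. About $K/(\epsilon Q)$ devices are therefore caught inside a wrap, and fewer channel uses than that cannot locate them.

#### 3) The optimality gap

**Theorem 1.** *There is an absolute constant $c>0$ such that $\mathcal E_{\rm AN}\ge c\,\mathcal E_0$ and, whenever $\Gamma\ge1$,*

$$\mathcal E_{\rm CN}\ge c\,\mathcal E_0\Big(1+\frac{\Psi}{d^2\ell^{10}}\Big).$$

*Proof:* See Appendix E. ∎

The term $\mathcal E_0$ is the familiar cost of privacy, which a trusted curator also pays. The term containing $\Psi$ is the additional cost of relying on channel noise. It holds for any number of local steps.

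## IV. Optimal Protocols with Limited Sum Power Budgets

In this section, $C$ and the constants in $O(\cdot)$ and $\tilde\Theta(\cdot)$ depend only on $d$ and $\kappa$.

**Theorem 2.** *There is a constant $C$ such that, if $\Gamma\ge C\ell^3$ and $I\ge C\ell^3$, then*

$$\mathcal E_{\rm CN}\le C\,\mathcal E_0(\ell^2+\ell^{11}\Psi),\qquad \mathcal E_{\rm AN}\le C\,\mathcal E_0\,\ell^2.$$

*Consequently, $\mathcal E_{\rm CN}=\tilde\Theta\big(\mathcal E_0(1+\Psi)\big)$ and $\mathcal E_{\rm AN}=\tilde\Theta(\mathcal E_0)$.*

Subsections A to C prove the theorem.

### A. Reduction to Scalar Sums

The BS runs $T=\lceil6\kappa\ell\rceil$ steps of projected gradient descent with step size $1/(2\zeta)$. For coordinate $a$ of the gradient at the current model, device $k$ forms

$$s_k=\sum_{u\in\mathcal D_k}\frac{\partial_al(\boldsymbol m;u)+\varpi}{2\varpi}\in[0,D].$$

Replacing a sample changes $s_k$ by at most one. Moreover $\partial_aL=2\varpi S/(ND)-\varpi$, where $S=\sum_ks_k$. Training thus consists of $dT$ sums.

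**Lemma 5.** *If every sum is estimated with mean squared error at most $v$, then the expected final gap is at most $\varpi^2(1+12dv)/(\varrho N^2D^2)$.*

*Proof:* Let $\boldsymbol e$ be the gradient error at $\boldsymbol m$. The next iterate $\boldsymbol m^+$ minimizes $\langle\nabla L(\boldsymbol m)+\boldsymbol e,\boldsymbol p-\boldsymbol m\rangle+\zeta\|\boldsymbol p-\boldsymbol m\|^2$ over $\boldsymbol p\in\mathcal M$. Smoothness and two uses of Young's inequality give, for all $\boldsymbol p\in\mathcal M$,

$$L(\boldsymbol m^+)\le L(\boldsymbol m)+\langle\nabla L(\boldsymbol m),\boldsymbol p-\boldsymbol m\rangle+\tfrac{3\zeta}2\|\boldsymbol p-\boldsymbol m\|^2+\|\boldsymbol e\|^2/\zeta.$$

Take $\boldsymbol p=\boldsymbol m+(\boldsymbol m^*-\boldsymbol m)/(3\kappa)$. Strong convexity yields

$$L(\boldsymbol m^+)-L(\boldsymbol m^*)\le\big(1-\tfrac1{3\kappa}\big)\big(L(\boldsymbol m)-L(\boldsymbol m^*)\big)+\|\boldsymbol e\|^2/\zeta.$$

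The initial gap is at most $\varpi^2/(2\varrho)$, and $\mathbb E\|\boldsymbol e\|^2\le4d\varpi^2v/(ND)^2$. Unrolling the recursion proves the lemma. ∎

We say that device $k$ *sends* $f$ when it transmits $\sigma f/h_k$. The BS then sees the sum of the values sent, plus standard Gaussian noise. Choose an integer $J=O(\ell)$ and parameters $A,\gamma$ with

$$dT\,\big(N(J+1)+2\ell\big)\,2^{-J}\le\frac\xi2,\qquad A=8\sqrt J,\qquad\gamma^2=\frac{\epsilon^2}{32\,dT\ell}.\tag{6}$$

A standard Gaussian variable has modulus at least $A/4$ with probability at most $2^{-J}$.

Both protocols use a *digital sum* of integers $c_k\in[0,D]$. For each of at most $2\ell$ binary digits, every device sends $A$ times its digit, and the BS rounds the output to a multiple of $A$. This recovers $\sum_kc_k$ when all noise samples have modulus below $A/4$. Every estimate of $S$ is finally clipped to $[0,ND]$.

### B. Protocol Using Channel Noise Only

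Let $G=\lfloor I/(2TJ)\rfloor$, which is at least $\ell$ when $C$ is large. Divide the devices into the pools

$$\{k\le N:\ e^{(p-1)\ell/G}\le k<e^{p\ell/G}\},\qquad p=1,\dots,G,$$

and discard empty pools. The pool of device $k$ has size $N_k\le1+2\ell k/G$, so weak devices are placed in small pools. Define

$$w=\Big\lceil\frac{A\sqrt J}\gamma\Big\rceil,\qquad q_k=4wN_k,\qquad\nu^{-2}=\max\Big\{\gamma^{-2},\ \frac{2dT\sigma^2}{P^{tot}}\sum_k\frac{\min\{D,q_k\}^2}{h_k^2}\Big\}.\tag{7}$$

**Algorithm 1: One sum without artificial noise.**

1. For each pool, let $q$ be its common value of $q_k$. Draw $J$ fresh public grids $U_j+q\mathbb Z$, with the $U_j$ independent and uniform on $\{0,\dots,q-1\}$.
2. Test each grid in its own channel use. A device of the pool whose value $s_k$ is at distance $\delta$ from the grid sends $A\max\{0,1-\delta/w\}$.
3. Each pool adopts its first grid whose test output is at most $A/2$. If there is none, it adopts its first grid.
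4. Device $k$ takes the largest point of the adopted grid not exceeding $s_k$. It sets $c_k$ to the maximum of that point and zero.
5. The devices compute the digital sum of the $c_k$, and then send $\nu(s_k-c_k)$ in one channel use.
6. The BS divides the last output by $\nu$ and adds the digital sum.

*Channel uses and power.* One sum takes at most $GJ+2\ell+1\le I/T$ channel uses, so training takes at most $Id$. The squares of a device's test and digit values total $O(\ell^2)$ per sum and $O(\ell^3)$ overall. Their cost is at most $P^{tot}/2$, since $\Gamma\ge C\ell^3$. Because $0\le s_k-c_k\le\min\{D,q_k\}$, the residuals cost at most $P^{tot}/2$ by (7).

*Privacy.* A device is at distance less than $w$ from a given grid with probability at most $2w/q_k=1/(2N_k)$. Each test therefore leaves its whole pool silent with probability at least $1/2$. By (6), with probability at least $1-\xi/2$ the following hold in all $dT$ sums:

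- every pool has a silent test;
- all noise samples in the tests and digital sums have modulus below $A/4$.

On this event, each adopted grid had output at most $A/2$. Every device of its pool then sent less than $3A/4$, so each $s_k$ is at distance more than $w/4\ge1$ from that grid.

Now replace one sample of device $k$, keeping the transcript fixed. The integer $c_k$ does not change. Each of the $J$ test values changes by at most $A/w\le\gamma/\sqrt J$, and the residual signal changes by at most $\nu\le\gamma$. Hence $V\le2dT\gamma^2=\epsilon^2/(16\ell)$ on this event, and Lemma 1(b) gives $(\epsilon,\xi)$-DP.

*Accuracy.* Each sum has mean squared error at most $\nu^{-2}+(ND)^2\xi\le\nu^{-2}+1$. We have $w=O(\ell^2/\epsilon)$ and $N_k=O(1+\ell^3k/I)$, so

$$\min\{D,q_k\}^2=O(\epsilon^{-2})\big(\ell^4+\ell^{10}\min\{D\epsilon,k/I\}^2\big).$$

Thus $\nu^{-2}=O(\epsilon^{-2})(\ell^2+\ell^5/\Gamma+\ell^{11}\Psi)$. Lemma 5 gives the first bound of Theorem 2. ∎

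### C. Protocol Using Artificial Noise

**Algorithm 2: One sum with artificial noise.**

1. Device $k$ privately draws $\eta_k\sim\mathcal N(0,1)$. It sets $c_k$ to the integer in $[0,D]$ nearest to $s_k+\eta_k/\gamma$.
2. The devices compute the digital sum of the $c_k$.
3. In one more channel use, device $k$ sends $\gamma(s_k-c_k)$ clipped to $[-A,A]$.
4. The BS divides the last output by $\gamma$ and adds the digital sum.

Training takes $O(\ell^2)$ channel uses, and the squares of each device's values total $O(\ell^3)$. The round and power budgets are therefore met.

For privacy, enlarge the transcript by disclosing every $\gamma s_k+\eta_k$. The enlarged transcript is again a causal sequence of unit-variance Gaussian observations, and it determines all $c_k$. Replacing one sample changes at most two conditional means per sum, each by at most $\gamma$. Lemma 1(b) applies to the enlarged transcript, and hence the actual transcript is private.

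If the $\eta_k$ and the digit noise samples all have modulus below $A/4$, no clipping occurs in step 3 and the artificial noise cancels exactly. The mean squared error is thus at most $\gamma^{-2}+1=O(\ell^2/\epsilon^2)$. Lemma 5 gives the second bound of Theorem 2. ∎

### D. Comparison with Aligned Aggregation

**Corollary 1.** *Suppose that all gains are equal.*

*(a) If $T\le I\le N/(D\epsilon)$, then for every $\Gamma\ge1$, uncoded aligned aggregation with all devices and one local step attains $\mathcal E_{\rm CN}$ within a factor $O(\ell^{11})$.*

*(b) If $I\ge C\ell^3$, the SNR $\Gamma\ge1$ needed by CN protocols to attain the gap $2C\ell^2\mathcal E_0$ is*

$$\tilde\Theta\big(1+\min\{D\epsilon,N/I\}^2\big).$$

*An AN protocol attains this gap with $\Gamma=C\ell^3$.*

*Proof:* For equal gains, (3) gives

$$\frac{\min\{D\epsilon,N/I\}^2}{8\Gamma}\le\Psi\le\frac{\min\{D\epsilon,N/I\}^2}{\Gamma}.$$

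Part (b) follows from Theorems 1 and 2. For (a), omit the tests and digits in Algorithm 1, and put $c_k=0$ and $q_k=D$. This is aligned aggregation, up to a known offset, and it uses $T$ rounds. It is private by Lemma 1(b). Its gap is $O\big(\mathcal E_0(\ell^2+\ell D^2\epsilon^2/\Gamma)\big)$ by Lemma 5, and Theorem 1 completes the proof. ∎

With all devices scheduled and the sum power constraint active, the noise term of [1, Theorem 1] is of order $dI\varpi^2/(\varrho N^2\Gamma)$. Since $O(\ell)$ rounds suffice, part (a) shows that no CN protocol improves this term by more than logarithmic factors in the stated range. The privacy constraint of [1] can be relaxed, however. Under Assumption 1 and with one local step, the sensitivity used there exceeds what is needed by a factor $D$.

Part (b) gives the tradeoff between rounds and power. Up to logarithmic factors, extra rounds save no power until $I=N/(D\epsilon)$. The required power then falls as $I^{-2}$ until $I=N$. For an example of the separation, take $D=N$, $\epsilon=10^{-4}\ell^{-2}$ and $I=\lceil C\ell^3\rceil$. Channel noise alone requires $\Gamma=\tilde\Theta(N^2)$, whereas artificial noise requires only $\Gamma=O(\log^3N)$.

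**Remark 1.** These results are asymptotic, and neither the constants nor the powers of $\ell$ are optimized. The dependence on $d$ and $\kappa$ is not determined, and the term $\Psi$ in Theorem 1 matters only when $N$ is much larger than $Id$. Constant $\epsilon$ is not covered. Some upper limit on $\epsilon$ is needed, since a protocol made only of digital sums has $V=O(\ell^3)$ and is private once $\epsilon$ is a large multiple of $\ell^3$.

## V. Conclusion

We have determined, up to logarithmic factors and in the high-privacy regime, the best optimality gap of over-the-air FL under a sum power budget when only channel noise protects the samples. Coding relieves about $ID\epsilon$ of the weakest devices. All other devices pay essentially the power of uncoded aligned aggregation. Artificial noise that cancels at the BS reduces this cost to a polylogarithmic SNR. The dependence on the dimension and the case of constant $\epsilon$ remain open.

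## Appendix A: Proof of Lemma 1

Put $\Delta_t=f_t-f'_t$ and $V_t=\sum_{j\le t}\Delta_j^2$. Under $\mathbb P$, the log-likelihood ratio of the first $t$ outputs is

$$\mathcal L_t=\sum_{j\le t}\Delta_jz_j+V_t/2.$$

Given $\mu>0$, let $\tau$ be the largest $t\in\{0,\dots,n\}$ with $V_t\le\mu^2$, and put $W=\sum_{t\le\tau}\Delta_tz_t$. The coefficient $\Delta_t\mathbf 1\{t\le\tau\}$ is determined before $z_t$ is drawn. Successive conditioning gives

$$\mathbb E\exp(aW-a^2V_\tau/2)=1\quad\text{for all }a\in\mathbb C.\tag{8}$$

*Part (a).* Take $\mu^2=36\epsilon^2\ell$, which is at most $2\epsilon$. Let $\mathcal A_\pm$ be the event that $\pm\mathcal L_t>2\epsilon$ for some $t$. Splitting according to the first such $t$ gives $\mathbb P'[\mathcal A_+]\le e^{-2\epsilon}\mathbb P[\mathcal A_+]$. Then (1) yields $\mathbb P[\mathcal A_+]\le\xi/(1-e^{-\epsilon})\le2\xi/\epsilon$. Symmetrically, $\mathbb P[\mathcal A_-]\le\mathbb P'[\mathcal A_-]\le2\xi/\epsilon$. The union $\mathcal A=\mathcal A_+\cup\mathcal A_-$ thus has probability $p\le4\xi/\epsilon$.

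Consider the first $t$ with $|\Delta_t|>4\epsilon$, if there is one. Given the past, $\mathcal L_t$ is Gaussian with standard deviation above $4\epsilon$. It lies outside $[-2\epsilon,2\epsilon]$ with probability at least $1/2$. Hence such a $t$ exists with probability at most $2p$.

Outside $\mathcal A$ we have $|W|\le2\epsilon+\mu^2/2\le3\epsilon$, so $\cos(W/(3\epsilon))\ge1/2$. The real part of (8) at $a=\mathrm i/(3\epsilon)$ gives

$$\tfrac12\,\mathbb E\big[e^{V_\tau/(18\epsilon^2)}\mathbf 1_{\mathcal A^c}\big]\le1+e^{2\ell}p.$$

If $V>\mu^2$ and all $|\Delta_t|\le4\epsilon$, then $V_\tau>\mu^2-16\epsilon^2$. By Markov's inequality,

$$\mathbb P[V>\mu^2]\le3p+2e^{8/9}(e^{-2\ell}+p)\le8p+5e^{-2\ell}\le37(ND)^{-2},$$

where we used $\xi/\epsilon\le(ND)^{-2}$.

*Part (b).* Take $\mu^2=\epsilon^2/(16\ell)$. When $V\le\mu^2$, we have $\mathcal L_n\le W+\mu^2/2$. Applying (8) with real $a$ gives

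$$\mathbb P[W>\epsilon-\mu^2/2]\le\exp\Big(-\frac{(\epsilon-\mu^2/2)^2}{2\mu^2}\Big)\le e^{-4\ell}\le\frac\xi2.$$

Therefore $\mathbb P[\mathcal L_n>\epsilon]\le\xi$, which implies (1). ∎

## Appendix B: Proof of Lemma 2

Fix $\boldsymbol y$ and $\boldsymbol z$, and let $\boldsymbol B$ be the matrix with columns $\boldsymbol b_a(\boldsymbol y)$. Let $\boldsymbol\alpha$ minimize $\frac12\|\boldsymbol z-\boldsymbol B\boldsymbol\alpha\|^2+R\|\boldsymbol\alpha\|_1$, and put $\boldsymbol v=\boldsymbol z-\boldsymbol B\boldsymbol\alpha$. The optimality conditions give

$$|\langle\boldsymbol b_a,\boldsymbol v\rangle|\le R\ \text{ for all }a,\qquad\langle\boldsymbol v,\boldsymbol z\rangle=\|\boldsymbol v\|^2+R\|\boldsymbol\alpha\|_1.\tag{9}$$

*Shifting the contour.* The difference $\varphi(\boldsymbol z)-g_{\boldsymbol y}(\boldsymbol z)$ is the integral defining $g_{\boldsymbol y}$ with $1-\chi_{\boldsymbol y}$ in place of $\chi_{\boldsymbol y}$. Its integrand extends to an entire function.

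At the points $\boldsymbol\lambda+\mathrm is\boldsymbol v$ with $0\le s\le1$, each $\cosh$ has an argument whose imaginary part lies in $[-1,1]$, by (9). Each $\cosh$ therefore has nonnegative real part, and $|\chi_{\boldsymbol y}|\le1$. Cauchy's theorem in the direction $\boldsymbol v$ lets us replace $\boldsymbol\lambda$ by $\boldsymbol\lambda+\mathrm i\boldsymbol v$.

We now use $|1-e^{-x}|\le|x|$ for $\operatorname{Re}x\ge0$, together with $|\cosh x|\le\cosh(\operatorname{Re}x)$. With $\boldsymbol\lambda$ standard Gaussian,

$$\begin{aligned}|\varphi(\boldsymbol z)-g_{\boldsymbol y}(\boldsymbol z)|&\le\frac{e^{-\langle\boldsymbol v,\boldsymbol z\rangle+\|\boldsymbol v\|^2/2}}{(2\pi)^{n/2}}\cdot\frac1{100M}\sum_a\mathbb E\cosh\frac{\langle\boldsymbol b_a,\boldsymbol\lambda\rangle}R\\&\le\frac{e^{1/4}}{100}\,\varphi(\boldsymbol v)\,e^{-R\|\boldsymbol\alpha\|_1}.\end{aligned}\tag{10}$$

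The last step uses (9) and $R^2\ge2$.

*Rounding.* Round each $\alpha_a$ independently and without bias to one of the two adjacent points of $R\mathbb Z$. The result $\tilde{\boldsymbol\alpha}$ satisfies $\mathbb E|\tilde\alpha_a|=|\alpha_a|$ and $\operatorname{Var}\tilde\alpha_a\le R|\alpha_a|$. Since $\|\boldsymbol b_a\|\le1$,

$$\mathbb E\Big[\tfrac12\|\boldsymbol z-\boldsymbol B\tilde{\boldsymbol\alpha}\|^2+\tfrac R2\|\tilde{\boldsymbol\alpha}\|_1\Big]\le\tfrac12\|\boldsymbol v\|^2+R\|\boldsymbol\alpha\|_1.$$

Some realization is no larger than this bound, so

$$\varphi(\boldsymbol v)e^{-R\|\boldsymbol\alpha\|_1}\le\sum_{\boldsymbol p\in\mathbb Z^M}e^{-R^2\|\boldsymbol p\|_1/2}\,\varphi(\boldsymbol z-R\boldsymbol B\boldsymbol p).\tag{11}$$

*Integration.* Substitute $\boldsymbol z=\boldsymbol y-\boldsymbol f(\boldsymbol y)$ in (10) and (11). For each fixed $\boldsymbol p$, the map $\boldsymbol f+R\boldsymbol B\boldsymbol p$ is causal. By (4), the corresponding Gaussian factor in (11) integrates to one over $\boldsymbol y$. The weights sum to

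$$\Big(\frac{1+e^{-R^2/2}}{1-e^{-R^2/2}}\Big)^M\le\Big(1+\frac1M\Big)^M\le e.$$

The total error is at most $e^{5/4}/100<0.04$. ∎

## Appendix C: Proof of Lemma 3

We first exclude three events, each of probability at most $0.01$.

1. *The output satisfies $\|\boldsymbol y\|>15K\theta$.* By causality and (5), $\mathbb E\|\boldsymbol y\|^2\le n+K^2\theta^2\le2K^2\theta^2$. Markov's inequality applies.
2. *Some pair $(k,j)$ with $|s_k-j|\le1/\epsilon$ violates the inequality in (R1).* Fix the counts $\boldsymbol s$ and such a pair. If $s_k$ is replaced by $j$, the violation has probability at most $37(ND)^{-2}$ by Lemma 1(a). By (2), its probability under $\boldsymbol s$ is at most $38e(ND)^{-2}$. There are at most $ND$ pairs, and $ND\ge10^6$.
3. *More than $K/16$ devices have $\|\boldsymbol f_k(s_k)\|>40\theta$.* By (5), the expected number of these devices is at most $K/1600$.

The ball $\|\boldsymbol y\|\le15K\theta$ has volume at most

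$$(30K\theta)^n\le(ND)^n=e^{n\ell}.\tag{12}$$

The density of $\boldsymbol y$ given $(\boldsymbol s,U)$ is at most one. Hence any event $\mathcal A$ determined by $(\boldsymbol s,U,\boldsymbol y)$ satisfies

$$\Pr[\mathcal A,\ \|\boldsymbol y\|\le15K\theta]\le e^{n\ell}\sup_{U,\boldsymbol y}\ \Pr_{\boldsymbol s\text{ uniform}}[(\boldsymbol s,U,\boldsymbol y)\in\mathcal A].\tag{13}$$

On the right, $(U,\boldsymbol y)$ is fixed and the counts are independent.

Suppose that at least $K/4$ devices violate (R1) at $(U,\boldsymbol y)$. For each of them, at least $\lfloor1/\epsilon\rfloor+1$ of the $Q+1$ counts lie within $1/\epsilon$ of a violating index. This is a fraction of at least $1/(2\epsilon Q)$. A uniform $\boldsymbol s$ therefore avoids event 2 with probability at most $e^{-K/(8\epsilon Q)}$.

Suppose instead that at least $K/4$ devices violate (R2). Under a uniform $\boldsymbol s$, each has $\|\boldsymbol f_k(s_k)\|>40\theta$ independently with probability above $1/2$. By Hoeffding's inequality, event 3 is avoided with probability at most $e^{-K/32}$.

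If neither case occurs, at least $K/2$ devices are regular. Since $K\ge K/(\epsilon Q)\ge10^4n\ell^3$, inequality (13) gives

$$\Pr[\mathcal G^c]\le0.03+e^{n\ell}\big(e^{-K/(8\epsilon Q)}+e^{-K/32}\big)\le0.05.\qquad∎$$

## Appendix D: Proof of Lemma 4

For a causal vector $\boldsymbol b$, define its truncation by the entries $b_t\mathbf 1\{\sum_{j\le t}b_j^2\le1\}$. The truncation is causal and has norm at most one. It equals $\boldsymbol b$ whenever $\|\boldsymbol b\|\le1$.

We use Lemma 2 with $R=2\sqrt\ell$ and with the truncations of all the vectors

$$\frac{\boldsymbol f_k(j)-\boldsymbol f_k(j-1)}{6\epsilon\sqrt\ell},\qquad\frac{\boldsymbol f_k(j)}{40\theta}.$$

Their number is $M=K(2Q+1)\le3ND$, so this $R$ is admissible. The resulting functions $\chi_{\boldsymbol y}$ and $g_{\boldsymbol y}$ do not depend on $\boldsymbol s$. Put

$$\Lambda=3\ell R=6\ell^{3/2},\qquad\omega=\frac{400\,\theta\Lambda}Q,\qquad\beta=2500\,\epsilon\ell^2\le\frac14.$$

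Fix $(U,\boldsymbol y)\in\mathcal G$ and $\boldsymbol\lambda\in\mathbb R^n$, and define

$$\Phi_k(j)=\omega j-\langle\boldsymbol\lambda,\boldsymbol f_k(j)\rangle,\qquad\phi_k=\frac1{Q+1}\sum_{j=0}^Qe^{\mathrm i\Phi_k(j)}.$$

We claim that

$$\chi_{\boldsymbol y}(\boldsymbol\lambda)\prod_{k=1}^K|\phi_k|\le e^{-2n\ell}.\tag{14}$$

*Case 1: some $|\langle\boldsymbol b_a,\boldsymbol\lambda\rangle|$ exceeds $\Lambda$.* The corresponding $\cosh$ is at least $(ND)^3/2$. Thus $\chi_{\boldsymbol y}(\boldsymbol\lambda)\le e^{-(ND)^2/600}\le e^{-K}\le e^{-2n\ell}$.

*Case 2: all $|\langle\boldsymbol b_a,\boldsymbol\lambda\rangle|$ are at most $\Lambda$.* Let $k$ be regular. By (R1) and $\theta\le\epsilon Q$,

$$|\Phi_k(j)-\Phi_k(j-1)|\le\omega+6\epsilon\sqrt\ell\,\Lambda\le\beta.$$

By (R2), there are two indices at distance at least $(Q-1)/2\ge Q/4$ at which $|\langle\boldsymbol\lambda,\boldsymbol f_k(j)\rangle|\le40\theta\Lambda$. Between them, $\Phi_k$ increases by at least

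$$\omega Q/4-80\theta\Lambda=20\theta\Lambda\ge3\pi.$$

For every angle $\psi$, the sequence $\Phi_k$ therefore crosses a whole interval of length $\pi$ on which $\cos(\cdot-\psi)\le0$. Its steps are at most $\beta$, so at least $\lfloor\pi/\beta\rfloor\ge2/\beta$ of its terms lie in that interval. Taking $\psi=\arg\phi_k$ gives

$$|\phi_k|\le1-\frac2{\beta(Q+1)}\le e^{-1/(\beta Q)}.$$

At least $K/2$ devices are regular, and $K/(2\beta Q)\ge2n\ell$ by (5). This proves (14).

Still keeping $(U,\boldsymbol y)\in\mathcal G$ fixed, average over independent uniform counts. By (14),

$$\Big|\mathbb E_{\boldsymbol s}\Big[e^{\mathrm i\omega S}g_{\boldsymbol y}\Big(\boldsymbol y-\sum_k\boldsymbol f_k(s_k)\Big)\Big]\Big|\le\int\frac{e^{-\|\boldsymbol\lambda\|^2/2}}{(2\pi)^n}\chi_{\boldsymbol y}(\boldsymbol\lambda)\prod_k|\phi_k|\,d\boldsymbol\lambda\le e^{-2n\ell}.\tag{15}$$

Under the actual law of the protocol,

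$$\mathbb E\big[e^{\mathrm i\omega(S-\hat S)}\mathbf 1_{\mathcal G}\big]=\mathbb E_U\int\mathbf 1_{\mathcal G}\,e^{-\mathrm i\omega\hat S}\,\mathbb E_{\boldsymbol s}\Big[e^{\mathrm i\omega S}\varphi\Big(\boldsymbol y-\sum_k\boldsymbol f_k(s_k)\Big)\Big]d\boldsymbol y.$$

Replacing $\varphi$ by $g_{\boldsymbol y}$ changes this quantity by at most $0.04$, by Lemma 2 applied for each $(\boldsymbol s,U)$. After the replacement, its modulus is at most $e^{-n\ell}$ by (12) and (15). Together with Lemma 3, this gives

$$1-\frac{\omega^2}2\,\mathbb E(S-\hat S)^2\le\mathbb E\cos\big(\omega(S-\hat S)\big)\le0.05+0.04+e^{-n\ell}\le\frac12.$$

Hence $\mathbb E(S-\hat S)^2\ge\omega^{-2}$, which is the stated bound. ∎

## Appendix E: Proof of Theorem 1

Let $\mathcal M$ be the ball of radius $r=\varpi/(2\varrho)$ about the origin. For $u\in\{0,1\}$, take $l(\boldsymbol m;u)=\frac\varrho2\|\boldsymbol m-ru\boldsymbol e_1\|^2$, where $\boldsymbol e_1$ is the first coordinate vector. Assumptions 1 and 2 hold. Let $S$ be the total number of ones, and put $\hat S=ND\hat m_1/r$. Then

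$$L(\hat{\boldsymbol m})-L(\boldsymbol m^*)\ge\tfrac18\,\mathcal E_0\,\epsilon^2(\hat S-S)^2.\tag{16}$$

*The privacy term.* Compare the all-zero input with an input having $S=w_0:=\lfloor1/\epsilon\rfloor$. Apply (2) to the event $\hat S<w_0/2$. Under one of the two inputs, $|\hat S-S|\ge w_0/2$ with probability at least $(1-e\xi/\epsilon)/(1+e)\ge1/5$. The mean squared error is then at least $1/(80\epsilon^2)$. By (16),

$$\mathcal E_{\rm CN}\ge\mathcal E_{\rm AN}\ge\mathcal E_0/640.\tag{17}$$

*The power term.* Split the sum in (3) into blocks $K\le k<2K$, where $K\le N$ is a power of two. There are at most $2\ell$ blocks, and the gains are increasing. Some $K$ therefore satisfies

$$\Psi\le\frac{8\ell\min\{D\epsilon,K/I\}^2}{\theta^2},\qquad\text{where }\theta^2=\frac{h_K^2P^{tot}}{K\sigma^2}\ge\Gamma\ge1.$$

Put $Q=\lfloor\min\{D,\,10^{-4}K/(n\epsilon\ell^3)\}\rfloor$. Since $n=Id$,

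$$\Psi\le8\cdot10^8\,d^2\ell^7\,\frac{\epsilon^2(Q+1)^2}{\theta^2}.\tag{18}$$

If $\epsilon Q<\theta$, then (18) bounds $\Psi/(d^2\ell^{10})$ by an absolute constant, and (17) proves the theorem.

Otherwise, give each device $k\le K$ the dataset consisting of $s_k$ ones followed by zeros, where the $s_k$ are independent and uniform on $\{0,\dots,Q\}$. Give all other devices only zeros. Their signals are known causal functions of $(U,\boldsymbol y)$. Subtracting these signals and dividing by $\sigma$ can be undone one channel use at a time, so it preserves both causality and privacy.

What remains is the counting problem, with $\boldsymbol f_k=h_k\boldsymbol x_k/\sigma$ and

$$\mathbb E\sum_{k\le K}\|\boldsymbol f_k(s_k)\|^2\le h_K^2P^{tot}/\sigma^2=K\theta^2.$$

Thus (5) holds. Lemma 4 and (18) give $\epsilon^2\,\mathbb E(\hat S-S)^2\ge c'\Psi/(d^2\ell^{10})$ for an absolute constant $c'>0$. The worst input is at least as hard as this average. Combining the bound with (16) and (17) proves the theorem. ∎
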